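# HOW FAR FROM CONVEX ARE THE REGIONS OF WEIGHTED HALFSPACE DEPTH?

Claude

*Autonomous unpublished manuscript*

The weighted halfspace depth with the cylinder weight function (the band depth) is studied in a fixed dimension $p\ge2$. A compact set can be approximated from outside by central regions of a prescribed level in $(0,1)$ if and only if its complement is a union of rays. In the worst case, the deepest points of $n$ observations form $\Theta(n^{p^2})$ connected components. A deepest point can be found with $O(n^{p^2}\log n)$ algebraic operations, and this exponent is optimal under the Strong Exponential Time Hypothesis.

## 1. INTRODUCTION

A depth function describes a multivariate distribution by its central regions and its deepest points. For the halfspace depth these sets are convex. This is convenient for computation, since a deepest point of $n$ observations in $\mathbb R^p$ can be found in expected time $O(n\log n+n^{p-1})$ [4]. It is less convenient when the data have a curved shape or come from a mixture.

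Hlubinka, Kotík and Vencálek [5] introduced the *weighted halfspace depth* to remove this restriction. Their main example is the *band depth*, which is unrelated to the depth of the same name for functional data. They observe that central regions may be nonconvex or disconnected, and they describe a distribution with two deepest points [5, Example 4.5, Remark 4.6]. Kotík and Hlubinka [7] later treated other weights and uniform consistency. We know of no earlier description of the possible regions, no bound on the number of their components, and no complexity bound for exact maximisation of the band depth.

We determine how far the loss of convexity can go in all three respects. Up to an arbitrarily small error, the only restriction on the shape of a compact central region is that every outside point can escape along a ray. The two deepest points of [5] can become $n^{p^2}$ separate pieces, in order of magnitude, and no more. Under a standard hypothesis of complexity theory, the same exponent governs the search for a deepest point. In the plane the problem is then quartic, while for the halfspace depth it is almost linear.

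Several ideas come from other fields. Two rows of slits produce quartic complexity in planar visibility problems, see Suri and O'Rourke [10], and our Lemma 4.3 is a $p$-dimensional counting analogue. The encoding of truth assignments by residues is due to Stockmeyer and Meyer [9]. Walking through an arrangement is also the basis of the $O(n^4)$ algorithm for the planar simplicial median [1].

The depth is recalled in Section 2, and the shapes of its regions are characterised in Section 3. Section 4 contains the main construction. It is applied to the number of components in Section 5 and to computation in Section 6.

## 2. BAND DEPTH

Fix $p\ge2$ and $h>0$. For $x\in\mathbb R^p$ and a unit vector $u$, consider the *half-band*
$$\mathbb B(x,u)=\{y:\ \langle y-x,u\rangle>0,\ \ \|y-x\|^2-\langle y-x,u\rangle^2<h^2\}.$$

**Definition 2.1.** ([5, Example 3.8]) The *band depth* of $x$ with respect to a distribution $\mathrm P$ is
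$$\mathrm D(x)=\inf_{\|u\|=1}\frac{\mathrm P(\mathbb B(x,-u))}{\mathrm P(\mathbb B(x,u))},$$
where $0/0=1$ and $a/0=\infty$ for $a>0$. The *central regions* are $\mathcal R_d=\{x:\mathrm D(x)\ge d\}$. The set of *deepest points*, i.e. of maximisers of $\mathrm D$ over $\mathbb R^p$, is denoted by $\mathcal M$.

For a sample, $\mathrm P$ is the empirical measure. If $0<d\le1$, then
$$x\in\mathcal R_d\iff \mathrm P(\mathbb B(x,-u))-d\,\mathrm P(\mathbb B(x,u))\ge0\ \text{ for all }u.\tag{1}$$
The total mass of $\mathrm P$ plays no role, so we often leave measures unnormalised. By scaling, it suffices to carry out constructions for $h=1$. Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $p$.

## 3. SHAPE OF CENTRAL REGIONS

**Theorem 3.1.** For any $\mathrm P$ and $0<d\le1$, every $x\notin\mathcal R_d$ is the origin of a ray which misses $\mathcal R_d$.

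*Proof.* Take $u$ violating (1). When $x$ is replaced by $x-tu$ with $t\ge0$, the first half-band shrinks and the second one grows. $\square$

There is no other obstruction, in the following sense.

**Theorem 3.2.** Let $h>0$ and $0<d<1$. For a nonempty compact $K\subset\mathbb R^p$ the following are equivalent.

(A) The complement of $K$ is a union of rays.

(B) For every open $G\supset K$ there is a distribution with a bounded, everywhere positive density such that $K\subset\mathcal R_d\subset G$.

*Proof.* To deduce (A) from (B), take $G=\mathbb R^p\setminus\{x\}$ for $x\notin K$ and use Theorem 3.1.

Assume (A) and let $h=1$. We combine a normal distribution of large variance $\sigma^2$ with finitely many rods of length $L$. In this proof constants may also depend on $d,K,G$, but not on $\sigma$ or $L$. We first fix $\sigma$ large, and $o(1)$ then refers to $L\to\infty$.

*Escape directions.* Put $\rho=2+\max_K\|x\|$. By compactness there is $r\in(0,1)$ such that each $x_0\notin G$ with $\|x_0\|\le\rho$ has a ray $\{x_0-tu:t\ge0\}$, $\|u\|=1$, at distance more than $3r$ from $K$. For such $x_0$ put $t_0=\langle x_0,u\rangle$. For $\|x_0\|>\rho$ put $u=-x_0/\|x_0\|$ and $t_0=-\rho$. In both cases, writing $s(x)$ for the distance of $x$ from the line $x_0+\mathbb Ru$,
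$$x\in K,\ s(x)\le r\quad\Longrightarrow\quad\langle x,u\rangle\ge t_0+2r.\tag{2}$$

*The normal part.* Let $\gamma$ be the multiple of $\mathsf N_p(0,\sigma^2\mathbf I)$ for which $\gamma(\mathbb B(0,v))=1/2$. By independence of orthogonal coordinates, as in [5, Example 4.12],
$$\psi(x,v):=\gamma(\mathbb B(x,-v))-d\,\gamma(\mathbb B(x,v))=g\cdot\big((1+d)\Phi(\langle x,v\rangle/\sigma)-d\big).$$
Here $\Phi$ is the standard normal distribution function and $g$ is the mass of the whole band. If $x_\perp$ is the projection of $x$ on $v^\perp$, then $\exp(-\|x_\perp\|^2/2\sigma^2)\le g\le1$. Hence, with $\kappa=(1+d)/\sqrt{2\pi}$,
$$\psi(x,v)=\frac{1-d}2+\frac{\kappa\langle x,v\rangle}\sigma+O(\sigma^{-2})\qquad\text{for }\|x\|\le\rho.\tag{3}$$
Fix $R\ge2$ with $(1+d)\Phi(-R/2)\le d/2$. For $\|x\|>R\sigma$, let $V_x$ be the cap of unit vectors within $\sigma/\|x\|$ of $-x/\|x\|$. On this cap $\|x_\perp\|\le\sigma$ and $\langle x,v\rangle\le-R\sigma/2$, so
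$$\psi(x,v)<-d/4\qquad\text{for }v\in V_x.\tag{4}$$

*The rods.* Let $A=\{\|x\|\le R\sigma\}\setminus G$. For $x_0\in A$ define $W$ by
$$dW=(1-d)/2+\kappa(t_0+r)/\sigma.$$
Then $\psi(x_0,u)<dW$, by (3) and because $\psi(\cdot,u)$ increases in the direction $u$. By (2) and (3), $\psi(x,u)>dW$ for all $x\in K$ with $s(x)\le r$.

Let $\omega(s)$ be the fraction of a unit ball of $\mathbb R^{p-1}$ covered by its translate at distance $s$. This function is continuous and $\omega(0)=1$. As $A$ is compact, we can select finitely many triples $(x_i,u_i,W_i)$, with distance functions $s_i$, such that
$$\text{each }x\in A\text{ satisfies }\psi(x,u_i)<dW_i\,\omega(s_i(x))\text{ for some }i,\tag{5}$$
$$\text{for each }x\in K\text{ and each }i,\quad\psi(x,u_i)>dW_i\ \text{ or }\ s_i(x)>r.\tag{6}$$
Both conditions survive small changes of the $u_i$, so we may assume that all the vectors $\pm u_i$ are distinct. Spread mass $W_i$ uniformly on the rod
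$$\{y\in\mathbb B(x_i,u_i):L<\langle y-x_i,u_i\rangle<2L\}.$$
Let $\mu$ be the sum of these measures, and put $\mathrm P=\gamma+\mu$.

*Points of $K$ satisfy (1).* Let $x\in K$. If $\mathbb B(x,v)$ meets no rod, we use $\psi(x,v)>0$. Otherwise $v=u_i+o(1)$ for some $i$, and only the $i$th rod is met. If $s_i(x)\le r$, then (6) and compactness give $\psi(x,v)>dW_i$, which suffices.

Suppose that $s_i(x)>r$. Let $z(t)\in u_i^\perp$ be the displacement of the line $x+\mathbb Rv$ from the point $x_i+tu_i$. This is an affine function of $t$, and $\|z(0)\|\ge r/2$. Since $z(0)=2z(L)-z(2L)$, the larger of $\|z(L)\|$ and $\|z(2L)\|$ is at least $r/6$. On the adjacent quarter of $[L,2L]$ we have $\|z\|\ge r/12$. The corresponding cross-sections of the half-band lie in balls of radius $1+o(1)$ about $z(t)$. Thus the half-band misses a fraction $c$ of the rod, with $c$ depending only on $p$ and $r$. By (3), $\psi(x,v)>(1-c)dW_i$ for large $\sigma$, as required.

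*Points of $A$ violate (1).* Take $i$ from (5). For large $L$ the half-band $\mathbb B(x,-u_i)$ meets no rod, while $\mu(\mathbb B(x,u_i))=W_i\,\omega(s_i(x))$.

*Points with $\|x\|>R\sigma$ violate (1).* Choose $v$ uniformly from $V_x$. By (4), it suffices to show that $\mathrm E\,\mu(\mathbb B(x,-v))<d/4$. Comparing the sizes of caps, a given point $y$ lies in $\mathbb B(x,-v)$ with probability at most
$$\frac{C\|x\|}{\sigma\|y-x\|}.$$
If $\|x\|\le\sqrt L$, the expectation is therefore $o(1)$. If $\|x\|>3L$, no rod is met. In the remaining case all the sets $\mathbb B(x,-v)$, seen from the origin, lie within angle $o(1)$ of $x$. Together they meet at most one rod. The part of this rod within $L/\sqrt\sigma$ of $x$ has mass $O(\sigma^{-1/2})$, and any other point of it is caught with probability $O(\sigma^{-1/2})$. So the expectation is $O(\sigma^{-1/2})$. $\square$

**Example 3.3.** A central region containing a sphere contains the whole ball. In particular, no planar central region is an annulus, however closely the data follow a circle. On the other hand, every smooth knot or link in $\mathbb R^3$ satisfies (A), because it is seen from any outside point in a null set of directions.

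## 4. PRESCRIBING THE DEEPEST POINTS

We now show that $O(k)$ observations can cut $k^p$ parallel slabs out of the set of deepest points.

**Definition 4.1.** A *test of size $k$* is a pair $(a,T)$, where $a\in[0,1]^p$ has coordinate sum $1$ and $T=S_1+\dots+S_p$ is a Minkowski sum. Each summand $S_j\subset\mathbb R$ is a nonempty union of at most $k$ compact intervals, single points being allowed.

In this section an observation at $y$ may be replaced by any unit mass carried by the closed ball of radius $\varepsilon^2$ about $y$. We call this a *perturbation*. All statements hold for every perturbation.

**Theorem 4.2.** There are constants $c,R_0$ and an invertible matrix $\mathbf A$, depending only on $p$, with the following property. Let $0<\tau<1$, and let $(a_i,T_i)$, $i=1,\dots,m$, be tests of size $k$ with all summands in $[-1/\tau,1/\tau]$. Put $\varepsilon=c(\tau/m)^4$ and $h=1$. Then there are $n=\Theta(mk)$ observations and a rational number $d$ such that

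(a) $\mathrm D\le d$ on $\mathbb R^p$;

(b) $\mathrm D(\varepsilon\mathbf A\xi)=d$ if $\xi\in[0,1]^p$ and $\operatorname{dist}(\langle a_i,\xi\rangle,T_i)\ge\tau$ for all $i$;

(c) $\mathrm D(\varepsilon\mathbf A\xi)\le d-\frac1{(p+1)n}$ if $\|\xi\|_\infty>R_0$, or if $\langle a_i,\xi\rangle\in T_i$ for some $i$.

The observations can be computed to accuracy $\varepsilon^2$ in time $n(m+\log(n/\tau))^{O(1)}$.

Each test is represented by a group of distant observations, called a *filter*. Put
$$t=pk+p-1.$$

**Lemma 4.3.** Fix $R\ge1$; the constants of this lemma may depend on $R$. Let $w$ be a unit vector, and let $b\perp w$ satisfy $1/R\le\|b\|\le R$. Let $T=S_1+\dots+S_p$ be as in Theorem 4.2, and let $0<\varepsilon\le c\tau^4$. There is a filter of $\Theta(k)$ observations such that, for $x=\varepsilon\zeta$ with $\|\zeta\|\le R$, its mass in $\mathbb B(x,u)$ is

(i) zero unless $\|u-w\|\le C\varepsilon$;

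(ii) at most $t$ for all $u$, if $\operatorname{dist}(\langle b,\zeta\rangle,T)\ge\tau/2$;

(iii) at least $t+1$ for some $u$, if $\operatorname{dist}(\langle b,\zeta\rangle,T)\le\tau/(20p)$.

*Proof.* Put $\eta=\tau/(10p)$. Form $S_j'$ by taking the closed $\eta$-neighbourhood of $S_j$ and filling all gaps shorter than $\eta$. It consists of $k_j\le k$ intervals, separated by at least $\eta$, and it lies within $2\eta$ of $S_j$.

Choose an orthonormal basis $\nu_1,\dots,\nu_{p-1}$ of $w^\perp$ with $b=\beta(\nu_1+\dots+\nu_{p-1})$, $\beta>0$. Define
$$\lambda_j=2\beta,\quad H_j=1/\varepsilon\quad(j<p),\qquad\nu_p=-b/\|b\|,\quad\lambda_p=\|b\|,\quad H_p=2/\varepsilon.$$
For each interval $[\alpha,\alpha']$ of $S'_j$, place a pair of observations at
$$H_jw+(1+\varepsilon\alpha/\lambda_j)\nu_j\qquad\text{and}\qquad H_jw+(-1+\varepsilon\alpha'/\lambda_j)\nu_j.\tag{7}$$
Add $\sum_j(k-k_j)$ padding observations at $w/\varepsilon$. All these points lie within distance $2$ of $w/\varepsilon$ or $2w/\varepsilon$, which gives (i).

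Let $\|u-w\|\le C\varepsilon$. The line $x+\mathbb Ru$ meets the hyperplane $Hw+w^\perp$ at a point $Hw+z(H)$, where $z$ is affine in $H$. Put $s_j=\lambda_j\langle\nu_j,z(H_j)\rangle/\varepsilon$. Then
$$s_1+\dots+s_p=\frac{\langle b,2z(1/\varepsilon)-z(2/\varepsilon)\rangle}\varepsilon=\frac{\langle b,z(0)\rangle}\varepsilon=\langle b,\zeta\rangle+O(\varepsilon).\tag{8}$$
We have $z(H_j)=O(1)$, and the line makes an angle $O(\varepsilon)$ with $w$. For $|r|\le2$, a point within $\varepsilon^2$ of $H_jw+r\nu_j$ therefore has distance
$$\|z(H_j)-r\nu_j\|+O(\varepsilon^2)\tag{9}$$
from the line.

The norm in (9) is at least $|r-\varepsilon s_j/\lambda_j|$. Thus the first observation in (7) contributes only if $s_j\ge\alpha-C\varepsilon$, and the second one only if $s_j\le\alpha'+C\varepsilon$. The intervals $[\alpha-C\varepsilon,\alpha'+C\varepsilon]$ are disjoint for fixed $j$. Hence the pairs belonging to $S'_j$ contribute at most $k_j+1$, and at most $k_j$ unless $\operatorname{dist}(s_j,S'_j)\le C\varepsilon$. A total exceeding $t$ requires the last inequality for every $j$. By (8), this gives
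$$\operatorname{dist}(\langle b,\zeta\rangle,T)\le2p\eta+O(\varepsilon)<\tau/2,$$
and (ii) follows.

Under the assumption of (iii), write $\langle b,\zeta\rangle=\sum_js_j^*$ with $\operatorname{dist}(s_j^*,S_j)\le\eta/2$. Let $u$ point from $x$ to
$$w/\varepsilon+\varepsilon\sum_{j<p}s_j^*\nu_j/\lambda_j.$$
Then $s_j=s_j^*$ for $j<p$, and $s_p=s_p^*+O(\varepsilon)$ by (8). So each $s_j$ lies in an interval of $S_j'$, at least $\eta/3$ from its ends. Moreover $z(H_j)=O(\varepsilon/\tau)$. For the points (7), the distance (9) is consequently
$$|r-\varepsilon s_j/\lambda_j|+O(\varepsilon^2/\tau^2),$$
and the error is smaller than $\varepsilon\eta/(3\lambda_j)$. For each $j$, the half-band thus contains the whole of both observations of one pair, and of one observation of every other pair. It also contains the padding. The total is $pk+p$. $\square$

*Proof of Theorem 4.2.* Write $x=\varepsilon\zeta$. Fix a simplex with vertices $v_0,\dots,v_p$ and with the origin in its interior. Let $w_0$ be the outer unit normal of the facet opposite to $v_0$. Call a unit vector $w$ *admissible at $\zeta$* if $\langle v_j-\zeta,w\rangle>0$ for at least $p$ vertices.

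Choose $\rho>0$ such that the simplex contains the ball of radius $2\rho$ about the origin, and such that $\langle v_j-\zeta,w\rangle\ge\rho$ whenever $j\ge1$, $\|\zeta\|\le\rho$ and $\|w-w_0\|\le\rho$. Put $R=1+\max_j\|v_j\|$.

*Guards.* Let $\rho\le\|\zeta_0\|\le R$. The hyperplane of some facet misses $\zeta_0$, so the admissible vectors at $\zeta_0$ form a nonempty open set. Choose such a $w$ not parallel to $\zeta_0$. Let $b$ be the normalised projection of $\zeta_0$ on $w^\perp$, and put $T=[\langle b,\zeta_0\rangle/2,R]$, regarded as $T+\{0\}+\dots+\{0\}$.

By compactness, there are finitely many of these *guards* $(w,b,T)$ such that each $\zeta$ with $\rho\le\|\zeta\|\le R$ has a guard with $\langle b,\zeta\rangle\in T$ and with $w$ admissible at $\zeta$ by a uniform margin. Choose $\rho'\in(0,\rho)$ so that $\operatorname{dist}(\langle b,\zeta\rangle,T)\ge\rho'$ for all guards and all $\|\zeta\|\le\rho'$. These choices depend only on $p$. Decreasing $\tau$ by a constant factor, we may assume $\tau\le\min(\rho',1/R)$.

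*Tests.* Take a basis $b_1,\dots,b_p$ of $\mathbb R^p$ consisting of vectors very close to one unit vector orthogonal to $w_0$. Every convex combination of them then has norm at least $1/2$ and is orthogonal to a unit vector within $\rho/2$ of $w_0$. Multiply the basis by a large constant, so that the inverse $\mathbf A$ of the map $\zeta\mapsto\xi=(\langle b_j,\zeta\rangle)_j$ sends $[0,1]^p$ into $\{\|\zeta\|\le\rho'\}$. Choose $R_0$ so that $\|\zeta\|\le\rho$ implies $\|\xi\|_\infty\le R_0$.

The $i$th test gives a triple $(w,b,T_i)$, where $b=\sum_ja_{ij}b_j$, $w\perp b$ and $\|w-w_0\|\le\rho/2$. Note that $\langle b,\zeta\rangle=\langle a_i,\xi\rangle$.

*The sample.* The guards, the tests and one further *reference* direction $w_0$ give $O(m)$ directions. Move them one at a time, by $O(m\sqrt\varepsilon)$ each, so that all the vectors $\pm w$ are $\sqrt\varepsilon$-separated. Replace each $b$ by its projection on the new $w^\perp$. For small $c$ this preserves admissibility with a uniform margin, and it changes $\langle b,\zeta\rangle$ by at most $\tau/(20p)$ when $\|\zeta\|\le R$.

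Build the filter of Lemma 4.3 for each guard and each test, using in the lemma a constant large enough to bound $R$ and all $\|b\|^{\pm1}$. In the reference direction $w$, place $t$ observations at $w/\varepsilon$. They also have property (i). Let $\Lambda=\Theta(mk)$ be the number of these *distant* observations. Finally, place $M=\Lambda+1$ *central* observations at each point $\varepsilon v_j$. Put
$$d=\frac M{pM+t},\qquad d'=\frac M{pM+t+1}.$$
As $t+1\le M$, we have $d'\ge1/(p+1)$ and $d-d'\ge1/((p+1)n)$.

*Upper bounds on the depth.* If $\|\zeta\|>R$, then $\mathbb B(x,-x/\|x\|)$ contains all central observations. Hence $\mathrm D(x)\le\Lambda/((p+1)M)\le d'$.

Let $\|\zeta\|\le R$. All central mass is within distance less than $1$ of $x$, so half-bands count it as open halfspaces do. Suppose that one of our directions $w$ is admissible at $\zeta$ with the uniform margin, and that $\|u-w\|\le C\varepsilon$. Then $\mathbb B(x,u)$ contains central mass at least $pM$. The opposite half-band contains central mass at most $M$ and, by (i), no distant mass. Therefore
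$$\mathrm D(x)\le\frac M{pM+(\text{distant mass in }\mathbb B(x,u))}.$$
If $\|\zeta\|\ge\rho$, a guard and (iii) give $\mathrm D(x)\le d'$. If $\|\zeta\|<\rho$, aiming at the reference observations gives $\mathrm D(x)\le d$, and any test with $\langle a_i,\xi\rangle\in T_i$ gives $\mathrm D(x)\le d'$. This proves (a) and (c).

*Lower bound on the depth.* Under the assumptions of (b) we have $\|\zeta\|\le\rho'$, and (ii) applies to every filter. A half-band from $x$ meets the distant observations of at most one direction, so it contains distant mass at most $t$. For every $u$, some vertex satisfies $\langle v_j-\zeta,-u\rangle\ge\rho$. Thus $\mathbb B(x,-u)$ has mass at least $M$, and $\mathbb B(x,u)$ has mass at most $pM+t$. This proves (b).

The objects depending only on $p$ may be chosen algebraic. The rest of the construction consists of sorting intervals, separating $O(m)$ directions and evaluating (7) to $O(\log(1/\varepsilon))$ bits. This gives the running time. $\square$

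## 5. NUMBER OF COMPONENTS

**Theorem 5.1.** Let $p\ge2$ and $h>0$.

(i) For any $n$ observations, every central region, and in particular $\mathcal M$, has at most $Cn^{p^2}$ connected components.

(ii) For all large $n$ there is a sample of size at most $n$ for which $\mathcal M$ has at least $cn^{p^2}$ components. This persists under all sufficiently small displacements of the observations. The same lower bound is attained by a uniform distribution on a union of at most $n$ disjoint congruent balls.

*Proof.* We begin with (ii). Put $Q=k^p$ and $\tau=1/(2Q)$. Apply Theorem 4.2 to the $p$ tests $(e_i,T)$, where the $e_i$ are the coordinate vectors and
$$T=\sum_{j=1}^p\frac{k^{j-1}}Q\{0,\dots,k-1\}=\Big\{0,\frac1Q,\dots,\frac{Q-1}Q\Big\}.$$
In the coordinates $\xi$, the hyperplanes $\xi_i\in T$ enclose $(Q-1)^p$ cubes. The centre of each cube is a deepest point, while its boundary contains none. So $\Theta(k)$ observations produce at least $(k^p-1)^p$ components. The remaining assertions of (ii) are instances of perturbations.

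For (i), fix $x$. The observations $y_j$ lying in $\mathbb B(x,u)$ and in $\mathbb B(x,-u)$ are determined by the signs of $2n$ polynomials in $u$, namely
$$\langle y_j-x,u\rangle\qquad\text{and}\qquad\|y_j-x\|^2-\langle y_j-x,u\rangle^2-h^2.$$
Apply Lemma 5.2 below to them on the unit sphere. Each node of the resulting tree is defined from $x$, $h$, $\eta$ and at most $p-1$ observations.

We use two standard consequences of semialgebraic triviality [3, Theorem 9.3.2]. The connected components of the members of a semialgebraic family form finitely many semialgebraic families, and a point can be chosen semialgebraically in every nonempty member. Thus the nodes can be indexed by $O(n^{p-1})$ labels $\alpha$ independent of $x$ and $\eta$. Node $\alpha$ contains a point $u_\alpha(x,\eta)$ given by a formula of bounded size. When the node is absent, put $u_\alpha=e_1$. Define
$$A^\pm_{\alpha j}=\{x:\ y_j\in\mathbb B(x,\pm u_\alpha(x,\eta))\text{ for all sufficiently small }\eta>0\}.$$
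A semialgebraic condition on $\eta$ has a constant truth value for small $\eta>0$. Hence Lemma 5.2 gives, for every $x$,
$$\mathrm D(x)=\min_\alpha\frac{\#\{j:x\in A^-_{\alpha j}\}}{\#\{j:x\in A^+_{\alpha j}\}}.\tag{10}$$
By quantifier elimination, each $A^\pm_{\alpha j}$ is described by $O(1)$ polynomials of bounded degree. Their formulas depend only on $p$, with $h$ and the observations entering as parameters.

So $\mathrm D(x)$ is determined by the signs of $s=O(n^p)$ polynomials. The sign conditions of $s$ polynomials of bounded degree on $\mathbb R^p$ have $O(s^p)$ connected components in total [8]. Each central region is a union of some of these components. $\square$

It remains to prove the lemma. It is a variant of the usual method of finding points in sign conditions [2, Chapter 13], and it needs no general position assumption.

**Lemma 5.2.** Let $X$ be a connected semialgebraic set of dimension $q$, let $f_1,\dots,f_s$ be polynomials, and let $\eta>0$. Denote by $\mathcal E$ the family of sets $\{f_j\ge\eta\}$, $\{f_j\le-\eta\}$ and $\{f_j=0\}$. Form a tree with root $X$, in which the children of a node $Y$ are the connected components of the boundaries of $E\cap Y$ relative to $Y$, for $E\in\mathcal E$.

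Then nodes at level $l$ have dimension at most $q-l$. For all sufficiently small $\eta$, each sign vector of $(f_1,\dots,f_s)$ occurring on $X$ holds throughout some node.

*Proof.* The relative boundary lies in $\overline{Y\setminus E}\setminus(Y\setminus E)$. Its dimension is therefore smaller than that of $Y$ [3, Proposition 2.8.13].

Take a point realising a given sign vector, and let $\eta$ be smaller than all nonzero values $|f_j|$ at that point. Let $F$ be the intersection of the members of $\mathcal E$ containing it. The sign vector is constant on $F$. Choose a node $Y$ of the greatest level among those meeting $F$. If $Y\not\subset F$, then by connectedness some point of $Y\cap F$ is a limit of points of $Y\setminus F$. It is then a limit of points of $Y\setminus E$ for one of the sets $E$ defining $F$. So it belongs to a child of $Y$, a contradiction. $\square$

## 6. COMPUTATION OF A DEEPEST POINT

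For the upper bound we use the customary model in which an operation on semialgebraic sets of bounded description size has unit cost. For integer input of $O(\log n)$ bits per number, each operation used below takes $(\log n)^{O(1)}$ bit operations [2].

**Theorem 6.1.** For fixed $p\ge2$, the maximal band depth of $n$ observations and a deepest point can be found with $O(n^{p^2}\log n)$ operations.

*Proof.* List the $s=O(n^p)$ polynomials describing the sets $A^\pm_{\alpha j}$ with repetitions, so that each belongs to one set. Apply Lemma 5.2 to them with $X=\mathbb R^p$. For small $\eta$, some node consists of deepest points. Nodes of level $p$ are contained in their parents. It is therefore enough to evaluate $\mathrm D$ at one point of each node of level less than $p-1$, and to maximise $\mathrm D$ on each node of level $p-1$. There are $O(s^{p-1})$ such nodes.

One evaluation of (10) costs $O(s)$. A node of level $p-1$ splits into $O(1)$ points and arcs, each arc being parametrised by a coordinate. Along an arc every polynomial changes its sign $O(1)$ times. Sort these events, and visit the event points and the intervals between them in order. Maintain the counts in (10), and keep their ratios in a heap. This costs $O(s\log s)$ per node, and $O(s^p\log s)$ in total.

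The parameter $\eta$ is kept symbolic. Each comparison is a semialgebraic condition of bounded size on $\eta$, and it is decided for all small $\eta>0$. The result is the maximal depth together with a point $x(\eta)$. Finally, substitute a value of $\eta$ so small that all $s$ signs at $x(\eta)$ have stabilised. $\square$

The *Strong Exponential Time Hypothesis* (SETH), which goes back to [6], states that for every $\delta>0$ there is $r$ such that satisfiability of $r$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

**Theorem 6.2.** Assume SETH, and fix $p\ge2$ and $\delta>0$. Let the input consist of $h$ and the coordinates of $n$ observations, all integers of $O(\log n)$ bits.

(i) No algorithm finds a point within distance $1$ of $\mathcal M$ in time $O(n^{p^2-\delta})$.

(ii) For fixed $\theta\in(p^{-2},1]$, no algorithm computes $\max\mathrm D$ with additive error at most $n^{-\theta}$ in time $O(n^{\theta p^2-\delta})$.

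*Proof.* Fix $r$ and take an $r$-CNF formula in $N$ variables, with $N$ large. We may assume that it has no empty, repeated or tautological clauses. Constants may now depend on $r$.

*Encoding of assignments.* Put $b=\lceil2\log_2N\rceil$ and $g=\lceil N/(pb)\rceil$. Divide the variables into $pg$ blocks of size at most $b$. Give each block $\beta$ a coordinate $j(\beta)$, using every coordinate $g$ times, and its own prime $q_\beta\in(2^b,2^{b+1})$. There are enough primes by the prime number theorem.

A vector $z\in\mathbb Z^p$ encodes the assignment in which block $\beta$ reads its values from the lowest binary digits of $z_{j(\beta)}\bmod q_\beta$. By the Chinese remainder theorem, every assignment is encoded by a vector in $[0,Q]^p$, where
$$Q=2^{(b+1)g}=2^{N/p+o(N)}.$$

*Encoding of clauses.* Put $\Pi=2^{(b+1)r}=N^{O(1)}$ and $\eta=1/(4r\Pi)$. We impose conditions of the form
$$\ell(z)\notin\mathbb Z+F\tag{11}$$
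on $z\in\mathbb R^p$. For each coordinate take $\ell(z)=z_j$ and $F=[\eta,1-\eta]$.

For each clause take $\ell(z)=\sum_\beta z_{j(\beta)}/q_\beta$, summed over the blocks occurring in the clause. For integer $z$, this is a multiple of $1/\prod_\beta q_\beta$. Its fractional part determines all the residues $z_{j(\beta)}\bmod q_\beta$, as is seen by clearing denominators and reducing modulo $q_\beta$. Let $F$ be the closed $r\eta$-neighbourhood of the set of those fractional parts, at most $\Pi$ in number, for which the clause is false.

If a real $z$ meets all conditions (11), it is within $\eta$ of an integer vector in each coordinate, and this vector encodes a satisfying assignment. Conversely, an integer vector encoding a satisfying assignment has $\operatorname{dist}(\ell(z),\mathbb Z+F)\ge\eta$ in every condition, since $1/\Pi-r\eta\ge\eta$.

*Conversion to tests.* Write $z=Q\xi$ and $H=\lceil rR_0Q\rceil+2$. For $\|\xi\|_\infty\le R_0$, we may replace $\mathbb Z$ in (11) by
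$$-H+\{0,\dots,k_0^p-1\},\qquad k_0=\lceil(2H+1)^{1/p}\rceil.$$
This is a sum of $p$ sets of $k_0$ elements each. Add $F$ to the first summand. Then divide by $\lambda Q$, where $\lambda\in[1/\Pi,r]$ is the sum of the coefficients of $\ell$. We obtain $m=N^{O(1)}$ tests of size $k_0\Pi$, with summands bounded by $O(\Pi)$.

Apply Theorem 4.2 with $\tau=\eta/(rQ)$. In time $n^{1+o(1)}$ it produces a sample of size
$$n=2^{N/p^2+o(N)}.$$
Its maximal depth equals $d$ if the formula is satisfiable, and is at most $d-1/((p+1)n)$ otherwise. Scale the sample by $h=\lceil p\varepsilon^{-2}\rceil$ and round to integers, which is an allowed perturbation. Since $1/\varepsilon=n^{4p+o(1)}$, all numbers have $O(\log n)$ bits, with a constant independent of $r$ for large $N$.

*Conclusion.* If the formula is satisfiable, every deepest point meets (11). An error of $1$ in the scaled space changes $z$ by $O(Q\varepsilon)=o(1)$. Thus an output as in (i), converted to the coordinates $z$ and rounded, gives a satisfying assignment whenever one exists. Checking it decides the formula.

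For (ii), repeat all observations equally often, to a size $n'=\Theta(n^{1/\theta})$ with $(n')^{-\theta}<1/(2(p+1)n)$. The depth is unchanged, and the approximate maximum decides the formula. Preparing the input costs $n^{1/\theta+o(1)}$, where $1/\theta<p^2$.

In either case the supposed algorithm decides satisfiability in time $2^{(1-\delta')N+o(N)}$, with $\delta'>0$ independent of $r$. This contradicts SETH. $\square$

We close with three comments on the scope of the results.

- Only Theorem 6.2 is conditional. Its second part shows that even the accuracy $n^{-1/2}$ requires time $n^{p^2/2-o(1)}$.
- The lower bounds concern the worst case and maximisation over the whole space. They say nothing about typical samples, or about selecting the deepest observation, as is done in the simulations of [5].
- Theorems 5.1(i) and 6.1 hold with the same proofs for the cone weight of [5, Example 3.9]. The constructions use the cylinder weight, and we do not know the sharp exponents for cones.
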